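\documentclass[12pt]{article}
\usepackage{url}
\usepackage{amssymb,amsmath,enumerate,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{{\bf e}}
\newcommand{\q}{{\bf q}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bu}{{\bf u}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bz}{{\bf 0}}

\title{A sharp stability threshold for finding influential nodes
by convex relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the $k$ most influential nodes of an arbitrary directed network
can be found exactly, under the independent cascade model or any other live-arc
model that can be sampled. Suppose that each seed starts the message with
probability $p$; the classical problem is $p=1$. Call an optimal seed set stable
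if it remains the best choice, by an inverse polynomial margin, when this
probability is lowered to $\rho$ for its own members. We prove that a method
based on convex relaxation finds a stable set in randomized polynomial time
whenever
\[
p\ \ge\ \frac{\rho^2}{(1-\rho)\ln(1/(1-\rho))}.
\]
For all other fixed $\rho<p$, stable instances cannot be solved in polynomial
time, even on deterministic bipartite networks, unless NP has randomized
quasi-polynomial algorithms. For $p=1$ the threshold is $\rho=0.6057\ldots$,
which is strictly below the approximation threshold $1-1/e$. We also show that,
for $p=1$, no fixed $\rho>0$ suffices for general monotone submodular functions
given by a value oracle.
\end{abstract}

\section{Exact recovery of influential nodes}

Influence maximization asks for $k$ nodes of a directed network from which a
message will reach as many nodes as possible in expectation. Kempe, Kleinberg
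and Tardos \cite{KKT} showed that the greedy method, with sampled function
values, comes within a factor $1-1/e-\epsilon$ of the optimum. In the worst case
the constant $1-1/e$ cannot be improved unless ${\rm P}={\rm NP}$ \cite{Feige}.
Such a guarantee concerns the number of nodes reached. It does not say who the
influential nodes are, even in a network where they clearly stand out.

Elkin, Pong and Vavasis \cite{EPV} proposed convex relaxation as a way to
identify these nodes. They proved exact recovery for bipartite networks made of
interest groups, each with one planted influencer. They left open whether such an
analysis is possible for general directed graphs, where the objective has no
closed form, and they questioned whether sampling is compatible with finding the
exact optimizer. Indeed, evaluating the objective is \#P-hard \cite{CWW}.
Restricting the shape of the graph helps little, since the cascade problem is
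NP-hard already at pathwidth two \cite{Pozar}.

We place no restriction on the graph and use no generative model. We only ask
that the influential nodes pass one test: they should still be the best choice
after they have been made less reliable than all their competitors. Say that a
seed normally starts the message with probability $p$, and that in the test the
members of the optimal set do so with probability $\rho<p$. We determine how
severe the test must be for the optimal set to be computable. Put
\begin{equation}\label{kappa}
\kappa(\rho)=\frac{\rho^2}{(1-\rho)\ln(1/(1-\rho))}.
\end{equation}
If $p\ge\kappa(\rho)$, a set that passes the test by an inverse polynomial margin
can be found from polynomially many simulated cascades, in polynomial time. If
$p<\kappa(\rho)$, no polynomial-time algorithm can do this unless NP has
randomized quasi-polynomial algorithms. For $p=1$ the critical value is
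$\rho^*=0.6057\ldots$, so that $1/\rho^*\approx1.651$. Weak arcs call for a much
milder test. In a bipartite cascade network whose arc probabilities are at most
$0.1$, it is enough that the optimal set survive, with a margin, a $5\%$ reduction
of the probabilities on its outgoing arcs.

The test is a version of the stability condition of Bilu and Linial \cite{BL},
and for an additive objective it is equivalent to theirs, apart from the margin.
Makarychev, Makarychev and Vijayaraghavan \cite{MMV} showed that convex
relaxations of cut problems are exact on sufficiently stable instances. We use
their idea of playing a randomized rounding against the stability assumption.
The closest result for influence is due to Chatziafratis, Roughgarden and
Vondr\'ak \cite{CRV}. They defined $\gamma$-stability for submodular functions and
proved that, under a cardinality constraint, the greedy method is exact for
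$\gamma\ge2$. For classical influence maximization their condition implies ours
whenever $\rho>1/\gamma$, and so we obtain exact recovery for $\gamma\ge1.651$.
Our condition is considerably weaker than theirs: under it the greedy method can
fail for every $\rho>0$. He and Kempe \cite{HK} studied a different kind of
stability, namely the sensitivity of the objective values to errors in the arc
probabilities. On the negative side, Friggstad, Khodamoradi and Salavatipour
\cite{FKS} and Paradise \cite{Paradise} used locally checkable proofs of uniquely
satisfiable formulas to obtain hard stable instances of $k$-means. Our reduction
starts from the same idea. Its main task is to arrive at exactly the constant
that the algorithm attains.

Section~\ref{sec:model} sets up the model and finds the range in which the
relaxation of \cite{EPV}, extended to general networks, is exact by itself.
Section~\ref{sec:alg} reaches the threshold \eqref{kappa}, and
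Section~\ref{sec:hard} proves hardness beyond it. Section~\ref{sec:submod} shows
that the recovery theorem cannot be derived from submodularity alone.

\section{Stable seed sets in a general network}
\label{sec:model}

Let $G=(V,E)$ be a directed graph whose nodes carry nonnegative weights summing
to $1$. Let $C\subset V$ be a set of $n$ nodes that are eligible as seeds, and let
$1\le k<n$. By a $k$-set we mean a subset of $C$ of size $k$. A random set of arcs
is {\em live}, and a message travels along live arcs. The deterministic,
independent cascade, linear threshold and triggering models all have this form
\cite{KKT}.

Following Borgs et al.\ \cite{BBCL}, draw a target node according to the weights,
draw the live arcs, and let $R\subset C$ be the set of eligible nodes that have a
live path, possibly of length $0$, to the target. Our algorithm uses the network
only through independent samples of $R$. We assume that a sample can be drawn in
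polynomial time.

A seed $i$ starts the message with probability $q_i$, independently of everything
else. We call $q_i$ its {\em reliability}. The expected weight of the nodes missed
by a seed set $S$ is
\[
U_\q(S)=\E\prod_{i\in R\cap S}(1-q_i).
\]
We write $U_r$ when all reliabilities equal $r$. Fix rational numbers
$0<\rho<p\le1$. The problem to be solved is
\begin{equation}\label{IP}
\min\{U_p(S):\ S\subset C,\ |S|=k\}.
\end{equation}
The {\em classical problem} of \cite{KKT} has $p=1$, $C=V$ and equal weights. In a
{\em bipartite network} all arcs go from senders to receivers, the senders are the
eligible nodes, and all the weight is on the receivers.

For a $k$-set $T$, let $U^T$ denote $U_\q$ with $q_i=\rho$ for $i\in T$ and $q_i=p$
for $i\notin T$. We say that $T$ is {\em stable with margin} $\eta\in(0,1]$ if the
following assumptions hold.
\begin{itemize}
\item[\bf A1] $T$ is an optimal solution of \eqref{IP}.
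\item[\bf A2] $U^T(S)\ge U^T(T)+\eta\,|S\setminus T|$ for every $k$-set $S$.
\end{itemize}
Since $U_\rho(S)\ge U^T(S)$, with equality for $S=T$, assumption {\bf A2} gives
\begin{equation}\label{unique}
U_\rho(S)\ge U_\rho(T)+\eta\qquad\mbox{for every $k$-set } S\ne T.
\end{equation}
In particular there is at most one stable set. We denote its indicator vector by
$\x^*$.

Consider, for instance, a bipartite cascade network with fully reliable seeds and
arc probabilities at most $p$. Dividing the arc probabilities by $p$ and giving the
senders reliability $p$ does not change the objective. Then {\bf A2} says that $T$
is still best after the probabilities on its outgoing arcs are multiplied by
$\rho/p$.

Stability does not make the usual heuristics exact. Let $p=1$, let $k$ be even,
and let $T$ consist of $k$ senders with one private receiver each. Add two
receivers adjacent to all of the first half of $T$, two adjacent to all of the
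second half, and one decoy sender adjacent to these four receivers. All arcs are
deterministic and all receivers have the same weight. Only $T$ reaches everyone.
In the test, replacing a member of $T$ by the decoy loses $\rho$ receivers in
expectation and gains at most $4(1-\rho)^{k/2}$. So for any $\rho>0$ the set $T$ is
stable when $k$ is large. Yet the decoy has the largest degree, and the greedy
method selects it first.

We now introduce the relaxation. Let $\e$ be the vector of ones, write
$\x(A)=\sum_{i\in A}x_i$, and put $\theta=\ln(1/(1-\rho))$. Consider
\begin{equation}\label{relax}
\begin{array}{rl}
\min\limits_\x & g(\x):=\E\,(1-\rho)^{\x(R)}\\
{\rm s.t.} & \x\in\Pi:=\{\x:\ \e^T\x=k,\ \bz\le\x\le\e\}.
\end{array}
\end{equation}
On a deterministic bipartite graph this is the relaxation that \cite{EPV} uses for
arcs of probability $p$, except that we use the smaller number $\rho$. The function
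$g$ is convex, it equals $U_\rho$ on indicator vectors, and
\begin{equation}\label{grad}
(\nabla g(\x))_i=-\theta\,\E\big[1_{i\in R}\,(1-\rho)^{\x(R)}\big].
\end{equation}
We begin with the easy range of parameters, in which nothing more is needed. For
$p=1$ this range is $\rho\le1/2$.

\begin{theorem}\label{thm:easy}
If $p\ge\rho/(1-\rho)$ and $T$ is stable, then $\x^*$ is the unique solution of
\eqref{relax}. If $p<\rho/(1-\rho)$, there is a network with a stable set for which
$\x^*$ does not solve \eqref{relax}.
\end{theorem}

\begin{proof}
Put $\beta_i=-(\nabla g(\x^*))_i/\theta$, and take $i\in T$ and $a\in C\setminus T$.
Removing $i$ from $T$ raises $U^T$ by exactly $\rho\beta_i/(1-\rho)$. Adding $a$
afterwards lowers it by at least $p\beta_a$. Thus {\bf A2} gives
$\rho\beta_i/(1-\rho)>p\beta_a$. If $p\ge\rho/(1-\rho)$, it follows that
$\beta_i>\beta_a$ for all such $i$ and $a$. Hence $\nabla g(\x^*)^T(\x-\x^*)>0$ for
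every $\x\in\Pi$ other than $\x^*$, and convexity proves the first statement.

For the second, let $k=1$ and take two senders, each with one private receiver.
Choose the weights of the receivers so that $p/\rho<w_1/w_2<1/(1-\rho)$. Then
$T=\{1\}$ is stable. But $\beta_1=(1-\rho)w_1<w_2=\beta_2$, so $g$ decreases when a
little mass is moved to the second sender.
\end{proof}

\section{Recovery up to the threshold}
\label{sec:alg}

To go further we use {\bf A2} as a source of cutting planes. For $\z\in\Pi$ define
$\bu(\z)$ by
\[
u_i(\z)=1-(1-\rho)^{z_i}\in[0,\rho].
\]
Then $g(\z)$ is the expected weight missed when each node $i$ starts the message
independently with probability $u_i(\z)$. This is a scaled form of the Poisson
rounding of Dughmi, Roughgarden and Yan \cite{DRY}. In the test, one obtains these
starting probabilities by selecting $i$ with probability $u_i/\rho$ if $i\in T$ and
with probability $u_i/p$ otherwise. If $\z$ is far from $\x^*$ and
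$g(\z)\le g(\x^*)$, stability forces this selection to exceed the budget $k$. That
is a linear condition on the unknown vector $\x^*$. We shall see that $\z$ itself
violates this condition as long as $p\ge\kappa(\rho)$.

The algorithm follows such cuts in the manner of the relaxation method of Motzkin
and Schoenberg \cite{MS}. Put $\epsilon=\eta\rho/16$. For each
$\tau\in\{0,\epsilon,2\epsilon,\ldots\}$ with $\tau<1+\epsilon$, which serves as a
guess for $g(\x^*)$, start from $\z=(k/n)\e$ and repeat the following steps
$\lceil4nk/\epsilon^2\rceil+1$ times.
\begin{enumerate}
\item Add to a list the set of indices of the $k$ largest entries of $\z$, breaking
ties arbitrarily. (This is the rounding proposed in \cite[Section 4]{EPV}.)
\item Compute an estimate $\hat g$ with $|\hat g-g(\z)|\le\epsilon$. If
$\hat g>\tau+2\epsilon$, let $\bd=-\nabla g(\z)$. Otherwise let $\bd=\bu(\z)/\rho$.
\item Compute $\hat\bd\in[0,1]^C$ with $\|\hat\bd-\bd\|_\infty\le\epsilon/(2n)$, and
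replace $\z$ by the Euclidean projection of $\z+\frac{\epsilon}{2n}\hat\bd$ onto
$\Pi$.
\end{enumerate}
At the end, estimate $U_\rho$ to within $\eta/3$ on every set in the list, and return
a set with the smallest estimate.

\begin{theorem}\label{thm:alg}
Suppose $p\ge\kappa(\rho)$. Given $k$, $\eta\in(0,1]$ and $\zeta\in(0,1)$, the
algorithm can be implemented with a number of samples of $R$ and a running time
polynomial in $n$, $1/\eta$ and $\ln(1/\zeta)$, so that the following hold with
probability at least $1-\zeta$.
\begin{enumerate}[{\rm (a)}]
\item If $T$ is stable with margin $\eta$, the algorithm returns $T$.
\item If a $k$-set $T$ and a number $t\ge0$ satisfy
\begin{equation}\label{weak}
U^T(S)\ge U^T(T)+\eta\,(|S\setminus T|-t)\qquad\mbox{for every $k$-set }S,
\end{equation}
then the list contains a set $S$ with $|S\setminus T|<1+2t/\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
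We have $\kappa(\rho)=4\sinh^2(\theta/2)/\theta$. Thus $\kappa$ is increasing and
$\kappa(\rho)>\theta>\rho$. The number $\rho^*$ is the solution of $\kappa(\rho)=1$.
Also $\kappa(0.095)<0.1$, which gives the $5\%$ figure quoted earlier. Part {\rm (b)}
applies to networks in which a few of the influential nodes have close competitors.
\end{remark}

\begin{proof}
Since $\theta<\kappa(\rho)\le1$, both choices of $\bd$ lie in $[0,1]^C$. The values
of $g$, the entries of $-\nabla g$ and the values of $U_\rho$ are expectations of
functions of $R$ with values in $[0,1]$. By Hoeffding's inequality, polynomially
many fresh samples at each step make all the estimates accurate with probability
at least $1-\zeta$. We assume from now on that they are. The estimates can be taken
on a grid of inverse polynomial mesh. Projection onto $\Pi$ adds a common number
to all entries and truncates them to $[0,1]$, which multiplies the common
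denominator by at most $n$. So the running time is polynomial.

We prove (b) first. Let $\x^*$ be the indicator vector of $T$, and let $\q$ equal
$\rho$ on $T$ and $p$ elsewhere. For $\y\in[0,1]^C$ put
\[
\bar U(\y)=\E\prod_{i\in R}(1-q_iy_i).
\]
We claim that, with $a^+=\max(a,0)$,
\begin{equation}\label{frac}
\bar U(\y)+2(\e^T\y-k)^+\ \ge\ g(\x^*)+\eta\,(\y(C\setminus T)-t).
\end{equation}
For $\y\in\Pi$ we use pipage rounding \cite{AS}. If $\y$ is not integral, it has two
fractional entries. The function $\bar U$ is concave along the line on which one of
them increases and the other decreases at the same rate. Move to one of the two
points where this line leaves the cube, at random, so that the expected move is
zero. Repeating this produces a random $k$-set $S$ with $\Pr(i\in S)=y_i$ and
$\E\,U^T(S)\le\bar U(\y)$. Taking expectations in \eqref{weak} gives \eqref{frac}.
If $\e^T\y<k$, raise entries of $\y$ until their sum is $k$. This does not increase
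$\bar U(\y)$ or decrease $\y(C\setminus T)$. If $\e^T\y=k+\Delta$ with $\Delta>0$,
lower entries by a total of $\Delta$. This changes each of $\bar U(\y)$ and
$\eta\,\y(C\setminus T)$ by at most $\Delta$. So \eqref{frac} holds in all cases.

Next we show that for $z\in[0,1]$ and $u=1-e^{-\theta z}$,
\begin{equation}\label{scalar}
u\left(\frac z\rho+\frac{1-z}p\right)\le z.
\end{equation}
Equality holds at $z=0$ and $z=1$. For $0<z<1$ the inequality says that $p$ is at
least
\[
\frac{\rho\,(1-z)\,u}{z\,(\rho-u)}
=2\sinh(\theta/2)\cdot\frac{\sinh(\theta z/2)}{z}\cdot
\frac{1-z}{\sinh(\theta(1-z)/2)}.
\]
Because $\sinh(a)/a$ is increasing for $a>0$, this expression increases with $z$.
Its limit at $z=1$ is $4\sinh^2(\theta/2)/\theta=\kappa(\rho)\le p$. This proves
\eqref{scalar}.

Now take any $\z\in\Pi$ and write $\bu=\bu(\z)$. Put $y_i=u_i/q_i\in[0,1]$. Then
$\bar U(\y)=g(\z)$. By concavity $u_i\ge\rho z_i$, so
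$\y(C\setminus T)\ge\rho\,\z(C\setminus T)$. Moreover, summing \eqref{scalar} over
the entries of $\z$ gives
\[
\e^T\y-k\le\sum_{i}u_i\left(\frac{x_i^*}\rho+\frac{1-x_i^*}p
-\frac{z_i}\rho-\frac{1-z_i}p\right)
=\Big(1-\frac\rho p\Big)\frac{\bu^T(\x^*-\z)}\rho .
\]
Substituting in \eqref{frac}, we obtain
\begin{equation}\label{key}
g(\z)-g(\x^*)+2\left(\frac{\bu^T(\x^*-\z)}\rho\right)^{+}
\ \ge\ \eta\,(\rho\,\z(C\setminus T)-t).
\end{equation}

Consider the run with $g(\x^*)\le\tau<g(\x^*)+\epsilon$. Call an iterate {\em far} if
$\z(C\setminus T)\ge1/2+t/\rho$. For a far iterate the right side of \eqref{key} is
at least $8\epsilon$. If $\hat g>\tau+2\epsilon$, convexity gives
$\bd^T(\x^*-\z)\ge g(\z)-g(\x^*)\ge\epsilon$. Otherwise $g(\z)-g(\x^*)\le4\epsilon$,
and \eqref{key} gives $\bd^T(\x^*-\z)\ge2\epsilon$. In both cases
$\hat\bd^T(\x^*-\z)\ge\epsilon/2$. Projection onto $\Pi$ does not increase the
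distance to $\x^*$, so the next iterate $\z'$ satisfies
\[
\|\z'-\x^*\|_2^2\le\|\z-\x^*\|_2^2-\frac{\epsilon^2}{2n}+\frac{\epsilon^2}{4n}.
\]
The initial squared distance is at most $k$. Therefore some iterate $\z$ rounded in
step 1 is not far.

Let $S$ be the set obtained from this iterate. Pair each $a\in S\setminus T$ with a
different $i\in T\setminus S$. Since $z_a\ge z_i$, each pair contributes
$z_a+1-z_i\ge1$ to $\|\z-\x^*\|_1$. Hence
\[
|S\setminus T|\le\|\z-\x^*\|_1=2\,\z(C\setminus T)<1+2t/\rho,
\]
which is (b). In case (a) we may take $t=0$, so $T$ is in the list. By
\eqref{unique} it has the smallest estimate.
\end{proof}

For the classical problem, the margin can be derived from other stability
conditions. Let $f=1-U_1$ be the normalized influence function. In \cite{CRV}, a
{\em $\gamma$-perturbation} of $f$ is a monotone submodular function $\tilde f$ with
$f\le\tilde f\le\gamma f$, such that every marginal value of an element $j$ under
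$\tilde f$ exceeds the corresponding value under $f$ by an amount between $0$ and
$(\gamma-1)f(\{j\})$.

\begin{theorem}\label{thm:classical}
Consider the classical problem and fix $\gamma>1/\rho^*$. With probability at least
$2/3$, a $k$-set $T$ can be found
\begin{enumerate}[{\rm (a)}]
\item in polynomial time, if $T$ is optimal for every $\gamma$-perturbation of $f$;
\item in time polynomial in the input size and $1/\mu$, if $T$ minimizes $U_\q$ for
every $\q\in[1/\gamma,1]^V$ and we are given $\mu>0$ such that $T$, with fully
reliable seeds, misses at least $\mu$ nodes in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a rational $\rho$ with $1/\gamma<\rho\le\rho^*$. In both cases {\bf A1} holds,
so by Theorem~\ref{thm:alg} it suffices to bound the margin. Let $S\ne T$ be a
$k$-set, and put $I=S\cap T$ and $A=S\setminus T$.

For (a), the function $\tilde f(Y)=f(Y)+(\gamma-1)f(Y\setminus T)$ is a
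$\gamma$-perturbation. Hence $f(T)-f(I)\ge\alpha+(\gamma-1)f(A)$, where
$\alpha=f(S)-f(I)$ is the probability that $R$ meets $A$ and misses $I$. Separating
the cases in which $R$ misses or meets $I$, we find
\begin{align*}
U^T(I)-U^T(T)&\ge\rho\,(f(T)-f(I))\ge\rho\alpha+\rho(\gamma-1)f(A),\\
U^T(I)-U^T(S)&\le\alpha+(1-\rho)(f(A)-\alpha)=\rho\alpha+(1-\rho)f(A).
\end{align*}
Subtract, and use $f(A)\ge|A|/n$. This gives {\bf A2} with $\eta=(\rho\gamma-1)/n$.

For (b), pick $i\in T\setminus S$, and for $j\in V$ put
$m_j=\E[1_{j\in R}(1-\rho)^{|R\cap(T\setminus\{i\})|}]$. Since $T$ minimizes $U_\rho$,
exchanging $i$ for a node $a\notin T$ shows that $m_i\ge m_a$. The target is $a$ with
probability $1/n$, and then $a\in R$. So $nm_a$ is at least the probability that $T$,
with fully reliable seeds, misses $a$. Summing over $a\notin T$ gives
$m_i\ge\mu/n^2$. Now let $\q$ equal $1/\gamma$ on $T\setminus S$, $\rho$ on $I$, and
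$1$ elsewhere. Then
\[
U^T(S)=U_\q(S)\ge U_\q(T)\ge U^T(T)+(\rho-1/\gamma)\,m_i .
\]
This gives {\bf A2} with $\eta=(\rho-1/\gamma)\mu/n^3$.
\end{proof}

\section{Hardness beyond the threshold}
\label{sec:hard}

We now show that the condition of Theorem~\ref{thm:alg} cannot be weakened.

\begin{theorem}\label{thm:hard}
Suppose $p<\kappa(\rho)$. Consider deterministic bipartite networks that have $N$
receivers of equal weight and a stable set with margin $1/N$. If a randomized
polynomial-time algorithm solves \eqref{IP} with probability at least $2/3$ on every
such network, then ${\rm NP}\subset{\rm RTIME}(2^{(\log\nu)^{O(1)}})$, where $\nu$ is
the input length.
\end{theorem}

\begin{remark}
The theorem carries over to networks in which all nodes are eligible and have equal
weight, with margin $1/|V|$. In particular it holds for the classical problem. To see
this, replace each receiver in the construction below by $2k$ copies. The senders in
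any $k$-set $S\ne T$ are contained in a $k$-set of senders other than $T$. Both in
\eqref{IP} and in the test, that set reaches at least $2k$ fewer receivers than $T$
in expectation. The members of $S$ themselves count for at most $k$.
\end{remark}

The constant enters as follows. Take a large block of interchangeable senders, and
measure its strength by $-\theta^{-1}\ln(1-qy)$, where $y$ is the fraction selected
and $q$ is the reliability. A full block of $T$ has strength $1$ in the test. Giving
up a unit of strength in small pieces, spread over many blocks of $T$, frees
about $\rho/\kappa(\rho)$ blocks of the budget. Buying a unit of strength in one block
outside $T$ costs $\rho/p$ blocks. This trade is a loss exactly when
$p<\kappa(\rho)$. We shall use an error-correcting code to make it essentially the
only trade available, while keeping $T$ hidden.

By the theorem of Valiant and Vazirani \cite{VV}, it suffices to find in
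quasi-polynomial time the satisfying assignment of a formula that has exactly one.
We may assume that the formula is in conjunctive normal form, with at most three
variables per clause. After adding variables that are forced to be false, we index
the variables by $\{0,1\}^d$, where $d=O(\log\nu)$. Throughout, $d$ is large in terms
of all fixed constants.

Let $s$ be a prime, let $\F$ be the field with $s$ elements, and put $X=\F^d$. We
need the line-point test of Arora and Sudan \cite{ArS}, in the following form due to
Harsha, Kumar, Saptharishi and Sudan \cite[Theorem 1.5]{HKSS}.

\begin{quote}
There is an absolute constant $\tau_0\in(0,1]$ with the following property. Let
$h:X\to\F$, and assign to each line of $X$ a polynomial of degree at most $d$ on that
line. Suppose that, at a random point of a random line, $h$ agrees with the
polynomial of the line with probability at least $\epsilon_1$, where
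$\epsilon_1>\epsilon_0>(d/s)^{\tau_0}$. Then some polynomial of total degree at most
$d$ agrees with $h$ on at least $(\epsilon_1-\epsilon_0)|X|$ points.
\end{quote}

We choose $s$ between $d^c$ and $2d^c$, where $c=\lceil2+3/\tau_0\rceil\ge5$.

A {\em check} on a function $h:X\to\F$ is one of the following conditions, each of
which involves at most three points.
\begin{enumerate}
\item For a point $x\in\{0,1\}^d$: $h(x)\in\{0,1\}$.
\item For a clause: the values of $h$ at its variables are Boolean and satisfy it.
\item For a point $x\in X$ and a coordinate vector $v$: $h(x)-2h(x+v)+h(x+2v)=0$.
\end{enumerate}
Since $s$ is prime, the checks of the third kind make $h$ affine in each variable.
So exactly one function passes all the checks, namely the multilinear extension $P$
of the satisfying assignment. Its degree is at most $d$.

A {\em literal} is a pair $(x,a)\in X\times\F$. It is {\em true} if $a=P(x)$ and
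{\em false} otherwise. In the spirit of Feige et al.\ \cite{FGLSS}, we express the
checks by packing inequalities on literals. Let $A\subset X$ be an affine subspace of
dimension at most $3$. Call a function on $A$ {\em admissible} if it is a polynomial
of degree at most $d$ and passes every check whose points lie in $A$. For
$J\subset A\times\F$, let $b(A,J)$ be the largest number of literals of $J$ that lie
on the graph of one admissible function. The pair $(A,J)$ is a {\em rule} if
$b(A,J)<|J|$. We denote a rule simply by $J$ and its bound by $b_J$.

Since $P$ is admissible on every $A$, a rule contains at most $b_J$ true literals.
For each point $x$, the subspace $\{x\}$ gives the rule $J_x=\{x\}\times\F$, with
bound $1$. Every rule has at most $s^4$ literals, and the number $L$ of rules is at
most $|X|^42^{s^4}\le2^{2s^4}$. The rules and their bounds can be computed by
exhaustive search in time $2^{s^{O(1)}}$, without knowledge of $P$.

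The next lemma says that a fractional assignment that nearly obeys the rules can
rarely put substantial weight on any one false literal. It is essential that the
bound is proportional to the distance from $P$, however small that distance is.

\begin{lemma}\label{lem:heavy}
Fix $\delta\in(0,1)$ and let $d$ be large. Let $\xi$ assign a value in $[-\infty,1]$
to each literal, so that $\xi(J)\le b_J+\delta/2$ for every rule $J$. Put
$D_x=1-\xi(x,P(x))$, and let $H$ be the set of points $x$ that have a false literal
with $\xi(x,a)\ge\delta$. Then
\[
|H|\le\delta\sum_{x\in X}\min(D_x,1).
\]
\end{lemma}

\begin{proof}
The inequality $\xi(J)\le b(A,J)+\delta/2$ also holds for pairs that are not rules,
since then $b(A,J)=|J|$. As $b(A,J)$ is monotone in $J$, all these inequalities remain
true when $\xi$ is replaced by its positive part. So we may assume that $\xi\ge0$,
and then $D_x\le1$. We may also assume that $H$ is nonempty.

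Take a false literal $(x_0,a_0)$ of value at least $\delta$. For a nonzero $v\in X$,
let $J$ consist of this literal and the true literals at the points $x_0+jv$,
$j=1,\ldots,d+1$. A polynomial of degree at most $d$ on this line that agrees with
$P$ at these $d+1$ points also agrees with $P$ at $x_0$. So the bound for $J$ is at
most $d+1$, and therefore
\[
\sum_{j=1}^{d+1}D_{x_0+jv}\ge\delta/2 .
\]
Summing over $v$ gives $\sum_xD_x\ge\delta(|X|-1)/(2d+2)$. For large $d$ it is
therefore enough to prove that $|H|<|X|/d^2$.

Suppose instead that $|H|\ge|X|/d^2$, and put $\alpha=d^{-3}$. For $x\in H$ choose
$h(x)\ne P(x)$ with $\xi(x,h(x))\ge\delta$. Extend $h$ to $X$ so that no polynomial of
degree at most $d$ agrees with it at more than $2\alpha|X|$ points outside $H$.
Independent uniform values achieve this with positive probability. Indeed, there are
at most $s^{4^d}$ such polynomials, and since $1/s\le\alpha$, each has too many
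agreements with probability at most $\exp(-2\alpha^2s^d)$.

For a line $A$, apply the hypothesis to $J=\{(x,h(x)):x\in A\cap H\}$. It shows that
some polynomial of degree at most $d$ on $A$ agrees with $h$ at no fewer than
$\delta|A\cap H|-1$ points. Averaged over lines, the fraction of agreement is at
least $\delta/d^2-1/s\ge5\alpha$. By the choice of $c$ we have
$\alpha>(d/s)^{\tau_0}$. The line-point test now gives a polynomial $Q$ of degree at
most $d$ that agrees with $h$ on at least $4\alpha|X|$ points. Hence the set
$H'=\{x\in H:Q(x)=h(x)\}$ has at least $2\alpha|X|$ points.

On $H'$ the polynomial $Q$ differs from $P$, so $Q$ fails some check. Let $A_0$ be a
plane containing the points of that check. The three-dimensional affine subspaces
that contain $A_0$ partition $X\setminus A_0$, and $|H'\setminus A_0|\ge\alpha|X|$. So
one of them, say $A$, satisfies $|H'\cap A|\ge\alpha(s^3-s^2)$. The restriction of $Q$
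to $A$ is not admissible. By the Schwartz--Zippel lemma it agrees with each
admissible function at no more than $ds^2$ points. The hypothesis for
$J=\{(x,Q(x)):x\in H'\cap A\}$ now gives
\[
\delta\alpha(s^3-s^2)\le ds^2+1 .
\]
Since $s\ge d^5$, this is false for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thm:hard}$]
We first construct the network. Put
\[
m=s^9,\qquad M=m(s-1),\qquad M'=Ms^4,\qquad B=2^{s^{11}}.
\]
For each rule put $m_J=\lceil M/(|J|-b_J)\rceil$. Then
\begin{equation}\label{mJ}
s^5\le m_J\le M,\qquad M\le m_J(|J|-b_J)\le M+s^4,\qquad m_{J_x}=m.
\end{equation}
\begin{enumerate}
\item Each literal has its own {\em block} of $B$ senders.
\item A {\em $J$-tuple} consists of a sequence of $m_J$ senders, with repetitions
allowed, from the block of each literal of $J$. It has at most $M'$ entries.
\item A {\em batch} for $J$ is a set of $B^{M'}$ receivers, divided equally among all
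the $J$-tuples. Each receiver is adjacent to the senders in its tuple.
\item The network has one batch for every rule, and $LM$ further batches for each of
the rules $J_x$.
\end{enumerate}
There are $Z=L+LM|X|\le2^{3s^4}$ batches and $N=ZB^{M'}$ receivers. The network can be
built in time $2^{s^{O(1)}}=2^{(\log\nu)^{O(1)}}$. Let $k=(s-1)|X|B$, and let $T$ be
the union of the blocks of the false literals. We shall prove that $T$ is the only
solution of \eqref{IP} and that it is stable with margin $1/N$. Since $T$ determines
$P$, this will prove the theorem.

Let $r\in\{\rho,p\}$ with $r<1$, and let $\q$ equal $r$ on $T$ and $p$ elsewhere. Our
main claim is that
\begin{equation}\label{goal}
U_\q(S)\ge U_\q(T)+|S\setminus T|/N\qquad\mbox{for every $k$-set }S.
\end{equation}
In this proof we write $\theta=\ln(1/(1-r))$. For either value of $r$ we have
$p<\kappa(r)$. So we can fix a constant $\delta\in(0,1)$ such that
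\begin{equation}\label{delta}
\frac{\kappa(r)}r\,e^{-\theta\delta}\Big(1-\frac{2\delta p}r\Big)
-(1+\delta)\frac pr\ \ge\ \delta .
\end{equation}

Fix a $k$-set $S$. For a literal $\ell$, let $y_\ell$ be the fraction of its block that
lies in $S$, let $q_\ell$ be the reliability on that block, and define $\xi(\ell)$ by
\[
1-q_\ell y_\ell=e^{-\theta(1-\xi(\ell))}.
\]
Then $\xi(\ell)\in[0,1]$ for false literals and $\xi(\ell)\in[-\infty,1]$ for true
ones. For $S=T$ these values are $0$ and $1$, respectively. Put
$\Delta=|S\setminus T|/B\le|X|$. Because $|S|=|T|$,
\begin{equation}\label{budget}
\Delta=\sum_{\ell\ {\rm true}}y_\ell=\sum_{\ell\ {\rm false}}(1-y_\ell).
\end{equation}

For the moment, treat repeated entries of a tuple as if they started the message
independently. The expected fraction of a batch for $J$ that is missed then becomes
$e^{-\theta M}\psi_J(S)$, where
\[
\psi_J(S)=e^{\theta M}\prod_{\ell\in J}(1-q_\ell y_\ell)^{m_J}.
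\]
By \eqref{mJ},
\begin{equation}\label{psi}
e^{\theta m_J(\xi(J)-b_J)-\theta s^4}\le\psi_J(S)\le e^{\theta m_J(\xi(J)-b_J)},
\end{equation}
and the upper bound is attained for $J=J_x$. In particular $\psi_J(T)\le1$ for every
rule, and $\psi_{J_x}(T)=1$. Let $\Psi(S)$ be the sum of $\psi_J(S)$ over all $Z$
batches. We shall show that
\begin{equation}\label{ideal}
\Psi(S)\ge\Psi(T)+\Delta .
\end{equation}

Suppose first that $\xi(J)>b_J+\delta/2$ for some rule. Then \eqref{mJ} and \eqref{psi}
give
\[
\Psi(S)\ge e^{\theta(\delta s^5/2-s^4)}\ge Z+|X|\ge\Psi(T)+\Delta
\]
for large $d$, as required.

Otherwise Lemma~\ref{lem:heavy} applies. Let $D_x$ and $H$ be as in the lemma, and put
$\Lambda_x=\sum_{a\ne P(x)}\xi(x,a)$. The false literals at $x$ form a rule with bound
at most $1$, so $\Lambda_x\le1+\delta/2$. For the true literal $\ell$ at $x$, concavity
gives $y_\ell=(1-e^{-\theta D_x})/p\ge(r/p)\min(D_x,1)$. By \eqref{budget} and the
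lemma,
\begin{equation}\label{cost}
\sum_x\min(D_x,1)\le\frac pr\,\Delta,\qquad|H|\le\frac{\delta p}r\,\Delta .
\end{equation}
For a false literal we have
\[
1-y_\ell=\frac{1-r}r\,\big(e^{\theta\xi(\ell)}-1\big).
\]
By convexity this is always at most $\xi(\ell)$. If $\xi(\ell)<\delta$, it is at most
$(r/\kappa(r))e^{\theta\delta}\xi(\ell)$, since $(1-r)\theta/r=r/\kappa(r)$. Use the
first bound at the points of $H$ and the second elsewhere. Then \eqref{budget} gives
\[
\Delta\le\frac r{\kappa(r)}\,e^{\theta\delta}\sum_x\Lambda_x+2|H| .
\]
Put $D'_x=\min(D_x,1+\delta)$, which is at most $(1+\delta)\min(D_x,1)$. Combining the
last display with \eqref{cost} and \eqref{delta}, we get
\begin{equation}\label{loss}
\sum_x(\Lambda_x-D'_x)\ge\delta\Delta .
\end{equation}

For large $d$ we have $\theta m\delta\ge2$, and then
\[
\psi_{J_x}(S)=e^{\theta m(\Lambda_x-D_x)}\ge1+\theta m(\Lambda_x-D'_x).
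\]
Indeed, this follows from $e^a\ge1+a$ when $D'_x=D_x$. In the other case
$\Lambda_x-D'_x\le-\delta/2$, so the right side is not positive. By \eqref{loss},
\[
\sum_x\big(\psi_{J_x}(S)-\psi_{J_x}(T)\big)\ge2\Delta .
\]
For an arbitrary rule, the factors belonging to false literals are at least as large
for $S$ as for $T$. Hence
\[
\psi_J(S)\ge\psi_J(T)\prod_{\ell\in J\ {\rm true}}(1-py_\ell)^{m_J}
\ge\psi_J(T)-M\Delta .
\]
Altogether $\Psi(S)-\Psi(T)\ge2LM\Delta-LM\Delta\ge\Delta$. This proves \eqref{ideal}.

We now account for repeated entries. For a given tuple, the probability of being
missed changes by some amount when we pass from $T$ to $S$. Our simplified count gives
this change correctly unless the tuple both has a repeated entry and meets the
symmetric difference of $S$ and $T$, which has $2B\Delta$ elements. In that event the
error is at most $2$. Consider a random $J$-tuple and positions $i,j,j'$ with
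$j\ne j'$, labelled so that $j'\ne i$. Entry $i$ lies in the symmetric difference with
probability at most $2\Delta$. Given all other entries, entry $j'$ equals entry $j$
with probability at most $1/B$. So the event has probability at most
$2(M')^3\Delta/B$. For large $d$ we have $B\ge8Z(M')^3e^{\theta M}$, and therefore
\[
U_\q(S)-U_\q(T)\ \ge\ \frac{\Delta}{Ze^{\theta M}}-\frac{4(M')^3\Delta}B
\ \ge\ \frac{\Delta}{2Ze^{\theta M}}\ \ge\ \frac{|S\setminus T|}{B^2}.
\]
Since $N\ge B^2$, this proves \eqref{goal}.

With $r=\rho$, \eqref{goal} is {\bf A2}. If $p<1$, then \eqref{goal} with $r=p$ shows
that $T$ is the only solution of \eqref{IP}. It remains to show this for $p=1$. Every
rule contains a false literal, so $T$ reaches every receiver. Suppose that a $k$-set
$S$ does so too, and let $Y$ be the set of literals whose blocks are not contained in
$S$. No rule is contained in $Y$, since otherwise some tuple would avoid $S$. Two
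literals at the same point form a rule, so $Y$ has at most one literal at each point.
But $S$ omits $|X|B$ senders. Hence it omits exactly one whole block at each point, and
$Y$ is the graph of a function. If this function failed a check, its literals at the
points of that check would form a rule. So the function is $P$, and $S=T$.
\end{proof}

\section{On recovery from submodularity alone}
\label{sec:submod}

The guarantees of \cite{KKT} and \cite{CRV} use only that influence is monotone and
submodular. The proof of Theorem~\ref{thm:alg} also uses the convexity of $g$. We show
here that some such additional property is necessary. Let $p=1$. For any monotone
submodular $f:2^C\to[0,1]$, define $U_\q(S)=1-\E f(S')$, where $S'$ contains each
$i\in S$ independently with probability $q_i$. Stability then has the same meaning as
before.

\begin{theorem}\label{thm:submod}
Let $p=1$ and fix any $\rho\in(0,1)$. There is a distribution on monotone submodular
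functions on $n$ elements, each having a stable set with margin $n^{-O(1)}$, on which
every randomized algorithm that makes polynomially many exact function evaluations
finds an optimal $k$-set with probability $o(1)$.
\end{theorem}

\begin{proof}
We hide a set inside a function that looks symmetric, as in the lower bound of
Nemhauser and Wolsey \cite{NW}. Fix an integer $l>1/\rho$ and put $\lambda=1-1/l$, so
that $\lambda>1-\rho$. Let $j=\lceil\ln n\rceil$ and $k=c_0(j+l)$, where $c_0$ is a
large integer depending on $\rho$. Define
\[
\phi(i)=\begin{cases}\lambda^i&{\rm if}\ i\le j,\\
\lambda^j\,(1-(i-j)/l)^+&{\rm if}\ i\ge j.\end{cases}
\]
This sequence is nonincreasing and convex, it is at most $\lambda^i$, and it vanishes
for $i\ge j+l$. Choose a $k$-set $T$ uniformly at random and put
\[
f(S)=\min\big\{1-\phi(|S\cap T|)\,\lambda^{|S\setminus T|},\ 1-\lambda^{k^2}\big\}.
\]
A product of nonnegative, nonincreasing, supermodular functions has the same three
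properties. Taking the minimum with a constant preserves monotone submodularity. So
$f$ is monotone and submodular. The set $T$ is optimal, and no $k$-set with
$|S\cap T|\le j$ is optimal.

If $|S|\ge k^2$, then $f(S)=1-\lambda^{k^2}$. If $|S|<k^2$, then $f(S)=1-\lambda^{|S|}$
unless $|S\cap T|>j$, an event of probability at most $(k^3/n)^j=n^{-\Omega(\log n)}$.
Run the algorithm with the answers $1-\lambda^{\min(|S|,k^2)}$, which do not depend on
$T$. By the union bound, with probability $1-o(1)$ all these answers are correct and
the output is not optimal.

To verify {\bf A2}, put
\[
a(t)=\lambda^{-t}\sum_{i<j+l}\phi(i)\binom ti\rho^i(1-\rho)^{t-i}.
\]
Then $(1-\rho)^t\le a(t)\le\lambda^{-t}$. Fix $\sigma$ with
$(1-\rho)/\lambda<\sigma<1$. For $t\ge j+l$, passing from $t$ to $t+1$ multiplies the
$i$th term of $a(t)$ by $\frac{1-\rho}\lambda\cdot\frac{t+1}{t+1-i}$. So there is an
integer $c_1$, depending only on $\rho$, such that $a(t+1)\le\sigma a(t)$ for all
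$t\ge t_0:=c_1(j+l)$. If $c_0$ is large enough, then
$a(k)\le\sigma^{k-t_0}\lambda^{-t_0}\le\sigma(1-\rho)^{t_0}$. Together these bounds give
$a(k)\le\sigma a(t)$ for every $t<k$. For a $k$-set $S$ with $|S\cap T|=t<k$ we conclude
that
\[
U^T(S)-U^T(T)\ge\lambda^k\big(a(t)-a(k)\big)-\lambda^{k^2}
\ge(1-\sigma)\lambda^k(1-\rho)^k-\lambda^{k^2}.
\]
Since $k=\Theta(\log n)$, this gives a margin of $n^{-O(1)}$.
\end{proof}

\section{Conclusions}

Convex relaxation and sampling can identify the most influential nodes of an arbitrary
directed network, provided that these nodes remain the best choice, with an inverse
polynomial margin, when their reliability falls from $p$ to a value $\rho$ with
$\kappa(\rho)\le p$. Unless NP has randomized quasi-polynomial algorithms, no efficient
method works for a larger fixed $\rho$. This answers the question of \cite{EPV} about
nonbipartite networks for stable instances. It does not supersede the bipartite
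theorems of that paper, which can allow a subordinate to reach almost all of its
influencer's audience.

Three questions remain. The first concerns the stronger assumptions in
Theorem~\ref{thm:classical}, under which the optimal set survives a whole family of
perturbations. Our algorithm applies to them, but our lower bound does not, and the
thresholds for those assumptions may be different.

The second is whether Theorem~\ref{thm:hard} holds under the assumption
${\rm NP}\ne{\rm RP}$. Along the lines of our proof, this would require a version of
Lemma~\ref{lem:heavy} with polynomially many rules, each of them much smaller.

The third concerns certificates. Theorem~\ref{thm:alg} finds a stable set when one
exists, but it does not prove that its output is stable. It would be useful to know for
which $\rho$ and $p$ an efficient algorithm can, on every network, either return an
optimal set or report correctly that no stable set with the given margin exists.

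\end{document}
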